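# What are the discarded balls worth? The worst-case rate of deterministic ball-relaxed methods for the split feasibility problem with multiple output sets

Claude

*Autonomous unpublished manuscript*

**Abstract** At every iteration, the ball-relaxed CQ algorithm of Thuy and Nghia encloses each of $N$ output sets in a ball and then uses at most one of these balls. We determine how much the others can contribute. Suppose that the sets are level sets of $\beta$-strongly convex, possibly nonsmooth functions and that the operators have norm at most one. Suppose also that the subgradients are bounded by $G\ge 2\beta D$ over a ball of radius $D$ containing a solution. Consider deterministic methods that build the balls at the images of one point per iteration and keep the $s$ farthest. When the dimension is unrestricted and linear algebra is not counted, the least constraint violation that can be guaranteed after $T$ iterations is, up to absolute constants,
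$$\min\Big\{\frac{G^2}{\beta T}\Big(\frac{N+1}{s}+\log(N+1)\Big),\ \frac{GD}{\sqrt T}\Big\}.$$
Thus keeping all balls reduces the dependence on $N$ from linear to logarithmic, and the logarithm cannot be removed. The first bound is attained by a self-adaptive algorithm that solves one weighted least-squares problem per iteration.

**Keywords** Split feasibility problem, multiple output sets, ball relaxation, strong convexity, oracle complexity.

**MSC(2010)** 47J25, 90C25, 90C60, 65K05.

## 1. Introduction

Let $\mathcal H,\mathcal H_1,\dots,\mathcal H_N$ be real Hilbert spaces, let $\mathcal F_j:\mathcal H\to\mathcal H_j$ be bounded linear operators, and let $\mathcal C\subseteq\mathcal H$ and $\mathcal Q_j\subseteq\mathcal H_j$ be closed convex sets. The split feasibility problem with multiple output sets (SFPMOS) of Reich et al. [14] reads:
$$\text{find } u^*\in\mathcal C \text{ with } \mathcal F_ju^*\in\mathcal Q_j,\quad j=1,\dots,N. \tag{1.1}$$
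We write $\Omega$ for its solution set and put $\mathcal H_0=\mathcal H$, $\mathcal F_0=I$, $\mathcal Q_0=\mathcal C$.

The case $N=1$ goes back to Censor and Elfving [4], whose method inverts matrices. Byrne's CQ algorithm [2] needs only projections. For level sets $\mathcal Q_j=\{h_j\le0\}$, Yang [17] projected onto enclosing half-spaces instead. When $h_j$ is $\beta$-strongly convex, Yu et al. [18] used the smaller sets
$$\mathcal Q^b_{j,k}=\Big\{y \;\Big|\; h_j(\mathcal F_jx^k)+\langle\eta_j^k,y-\mathcal F_jx^k\rangle+\frac\beta2\|y-\mathcal F_jx^k\|^2\le0\Big\},\qquad \eta^k_j\in\partial h_j(\mathcal F_jx^k), \tag{1.2}$$
which are balls. Thuy and Nghia [15, Algorithm 3.1] carried this idea over to (1.1) and proved strong convergence of the scheme
$$\begin{cases} w^k=x^k+\theta_k(x^k-x^{k-1}),\\ x^{k+1}=\alpha_kf(x^k)+(1-\alpha_k)P_{\mathcal Q^b_{0,k}}\big(w^k-\gamma_k\mathcal F_{j_k}^*(I-P_{\mathcal Q^b_{j_k,k}})\mathcal F_{j_k}w^k\big).\end{cases} \tag{1.3}$$
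Here $f$ is a contraction, and $j_k\in\{0,\dots,N\}$ maximizes the distance from $\mathcal F_jw^k$ to $\mathcal Q^b_{j,k}$.

Scheme (1.3) constructs $N$ output balls and discards all but at most one. *What are the discarded balls worth?* We measure progress by the residual
$$R(x)=\max\{0,h_0(x),h_1(\mathcal F_1x),\dots,h_N(\mathcal F_Nx)\}.$$

Classical theory [13] suggests that they are worth nothing. Let $G$ bound the subgradients, let $D$ bound the norm of a solution, and let $\|\mathcal F_j\|\le1$. For merely convex $h_j$, one most violated constraint per iteration gives the optimal dimension-free rate $GD/\sqrt T$. For strongly convex $h_j$ with all $\mathcal F_j=I$, it gives the optimal rate $G^2/(\beta T)$. Neither rate involves $N$. In (1.1), however, each $h_j\circ\mathcal F_j$ is curved only in the directions seen by $\mathcal F_j$, and the maximum need not be strongly convex.

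We show that the answer then changes. In the deterministic model of Definition 3.1, with $\beta D\le G/2$, the number of iterations needed to guarantee $R\le\varepsilon\le GD$ has the following order.

| Balls kept per iteration | Iterations |
|---|---|
| the farthest one | $\min\{NG^2/(\beta\varepsilon),\ G^2D^2/\varepsilon^2\}$ |
| all, or the $\lceil (N+1)/\log_2(N+1)\rceil$ farthest | $\min\{\log(N+1)\,G^2/(\beta\varepsilon),\ G^2D^2/\varepsilon^2\}$ |

With the farthest ball alone, strong convexity stops helping in the worst case once $N$ is of order $\beta D^2/\varepsilon$. With all balls, it helps until $\log N$ is of that order. Theorem 3.2 covers every intermediate number of balls, with no logarithmic gap. Its lower bound holds even when all $\mathcal F_j$ are coordinate projections.

The closest earlier results that we know concern different classes. Carmon et al. [3] bound the number of queries needed to minimize a maximum of $N$ convex functions without curvature. Lan and Zhang [9] obtain optimal numbers of rounds for such maxima, but require smoothness or proximal mappings. Liu and Grimmer [12] exploit strong convexity of sets lying in one space, given an interior point of each. Dong et al. [6] minimize sums of nonsmooth functions of coordinate blocks, with bounds that depend on the block dimensions. As far as we know, both the upper and the lower bounds involving $\log(N+1)$ are new.

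Several ingredients are borrowed. Averaging balls or quadratic minorants appears in [1, 7], accumulating curvature in a metric in [8], and multiplicative reweighting of least squares in [5, 10]. The lower bounds use the resisting oracle of [13], independent blocks as in [16], and a halving argument in the spirit of [11].

Section 2 contains two lemmas. Section 3 presents the algorithm, its rate and the matching lower bounds. Section 4 derives consequences, including one for minimization, and Section 5 gives an example.

## 2. Preliminaries

Logarithms are natural unless a base is shown. A function $h$ is $\beta$-strongly convex if $h-\frac\beta2\|\cdot\|^2$ is convex. In that case
$$h(q)\ge h(y)+\langle\eta,q-y\rangle+\frac\beta2\|q-y\|^2\quad\text{for all } q,y \text{ and } \eta\in\partial h(y). \tag{2.1}$$
In particular, $\mathcal Q_j\subseteq\mathcal Q^b_{j,k}$.

**Lemma 2.1.** *Suppose that $h(y)>0$ and that the set $B$ of points $q$ at which the right side of (2.1) is nonpositive is nonempty. Then $\eta\neq0$. Put $\delta=h(y)/\|\eta\|$ and $\varrho=\|\eta\|/\beta$.*

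(1) *We have $\delta\le\varrho/2$ and $\delta\le\operatorname{dist}(y,B)\le2\delta$.*

(2) *Given $\lambda\ge0$, define $\lambda_+>0$ and $p$ by*
$$(\varrho-\delta)\lambda_+^2-\lambda_+-\varrho\lambda^2=0,\qquad p=y-\Big(\delta+\frac1{\lambda_+}\Big)\frac{\eta}{\|\eta\|}. \tag{2.2}$$
*Then*
$$\lambda_+^2\|q-p\|^2\le\lambda^2\|q-y\|^2+1-\lambda_+^2\delta^2\quad\text{for all } q\in B, \tag{2.3}$$
$$\lambda_+-\lambda\ge\frac{1+\delta\lambda_+}{2\varrho}. \tag{2.4}$$

**Proof.** The set $B$ is the ball with centre $y-\eta/\beta$ and squared radius $\varrho^2-2h(y)/\beta\ge0$. Hence $\eta\ne0$ and $\delta\le\varrho/2$. Moreover, $\operatorname{dist}(y,B)=2\delta/\big(1+\sqrt{1-2\delta/\varrho}\big)$, which proves (1).

Put $t=\delta+1/\lambda_+$. For $q\in B$ we have $\langle\eta/\|\eta\|,q-y\rangle\le-\delta-\|q-y\|^2/(2\varrho)$, so
$$\|q-p\|^2\le(1-t/\varrho)\|q-y\|^2+t^2-2t\delta.$$
Here $t^2-2t\delta=\lambda_+^{-2}-\delta^2$, and (2.2) says that $\lambda_+^2(1-t/\varrho)=\lambda^2$. This gives (2.3). Finally,
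$$\lambda_++\delta\lambda_+^2=\varrho(\lambda_+^2-\lambda^2)\le2\varrho\lambda_+(\lambda_+-\lambda),$$
which is (2.4). □

The second lemma is needed for the logarithmic lower bound. Consider the rooted tree of depth $L$ in which every node other than a leaf has 36 children. Let $V$ be the set of its nodes other than the root. The *path* of a leaf consists of the leaf and its ancestors in $V$.

**Definition 2.1.** Fix $\kappa>0$. For $\tau\in\mathbb R^V$ and $a\in V$, define, starting from the leaves,
$$\mu_a(\tau)=\max\Big\{|\tau_a|,\Big(\sum_{c\text{ child of }a}\mu_c(\tau)^2\Big)^{1/2}\Big\},\qquad \sigma_a(\tau)=\Big(\sum_{c\ne a\text{ sibling of }a}\mu_c(\tau)^2\Big)^{1/2},$$
and put $\varphi_a(\tau)=\kappa-\tau_a+\sigma_a(\tau)$. The node $a$ is *light* for $\tau$ if $\sigma_a(\tau)\ge3\mu_a(\tau)$, and *heavy* otherwise.

The seminorms $\mu_a$ are those of the stopping time spaces of Banach space theory. We use only the following properties.

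**Lemma 2.2.**

(1) *Each $\varphi_a$ is convex and $\sqrt2$-Lipschitz.*

(2) *If $a$ is light for $\tau$, then $\varphi_a(\tau)\ge\kappa$, and $\varphi_a(\tau)\ge\varphi_c(\tau)$ for every descendant $c$ of $a$.*

(3) *For each $\tau$, every node has at most 9 heavy children.*

(4) *Let $\tau^*$ equal $2\kappa$ on the path of a leaf and $0$ elsewhere. Then $\varphi_a(\tau^*)=-\kappa$ on that path, and $\varphi_a(\tau^*)\le3\kappa$ for all $a$.*

**Proof.** By induction, $\mu_a$ is a seminorm bounded by the Euclidean norm of $\tau$ on the subtree rooted at $a$. Thus $\sigma_a$ is a 1-Lipschitz seminorm that does not involve $\tau_a$, and (1) follows.

If $c$ is a descendant of $a$, then $|\tau_c|\le\mu_a$ and $\sigma_c\le\mu_a$. For light $a$ this gives
$$\varphi_c\le\kappa+2\mu_a\le\kappa-\mu_a+\sigma_a\le\varphi_a.$$
The last two inequalities also give $\varphi_a\ge\kappa$, which proves (2).

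A heavy child $a$ satisfies $10\mu_a^2>\sum_c\mu_c^2$, where $c$ runs over all children of its parent. This proves (3). For (4), note that $\mu_a(\tau^*)$ equals $2\kappa$ on the path and $0$ off it. □

## 3. Main results

### 3.1. The proposed algorithm

We work under two assumptions.

**(A1)** For $j=0,\dots,N$, we have $\mathcal Q_j=\{h_j\le0\}$, where $h_j:\mathcal H_j\to\mathbb R$ is continuous and $\beta$-strongly convex. A fixed rule supplies one subgradient of $h_j$ at each point.

**(A2)** A bounded closed convex set $X\subseteq\mathcal H$ that meets $\Omega$ is known, and the subgradients supplied at points of $\mathcal F_j(X)$ have norm at most $G$.

A common modulus $\beta$ is obtained by multiplying the $h_j$ by positive constants, which changes neither the sets nor the balls. Under the hypotheses of [15], any ball $\mathcal Q^b_{0,k}$ can serve as $X$.

Put $\ell_{j,k}=\operatorname{dist}(\mathcal F_jx^k,\mathcal Q^b_{j,k})$. If $h_j(\mathcal F_jx^k)>0$, let $\delta_{j,k}=h_j(\mathcal F_jx^k)/\|\eta_j^k\|$, and otherwise let $\delta_{j,k}=0$. For $x^k\in X$, Lemma 2.1 gives
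$$h_j(\mathcal F_jx^k)\le G\delta_{j,k},\qquad \delta_{j,k}\le\ell_{j,k}\le2\delta_{j,k}. \tag{3.1}$$

**Algorithm 3.1.**

**Initial Step.** Choose $s\in\{1,\dots,N+1\}$ and $x^1\in X$. Set $\lambda_{j,0}=0$ for all $j$.

**Iterative Step.** For $k=1,\dots,T$, do the following.

*Step 1.* Let $J_k\subseteq\{0,\dots,N\}$ consist of $s$ indices with the largest $\ell_{j,k}$.

*Step 2.* If $j\in J_k$ and $\ell_{j,k}>0$, *update* $j$: let $(\lambda_{j,k},p_{j,k})$ be the pair $(\lambda_+,p)$ given by (2.2) for $h=h_j$, $y=\mathcal F_jx^k$, $\eta=\eta_j^k$ and $\lambda=\lambda_{j,k-1}$. For every other $j$, put $\lambda_{j,k}=\lambda_{j,k-1}$ and $p_{j,k}=\mathcal F_jx^k$.

*Step 3.* Compute
$$x^{k+1}\in\arg\min_{x\in X}\sum_{j=0}^N\lambda_{j,k}^2\|\mathcal F_jx-p_{j,k}\|^2 .$$

**Output Step.** Put $\overline\delta_k=\max_{j\in J_k}\delta_{j,k}$ and $\underline\delta_k=\min_{j\in J_k}\delta_{j,k}$. Mark $\lfloor T/4\rfloor$ iterations with the largest $\overline\delta_k$ and, separately, $\lfloor T/4\rfloor$ iterations with the largest $\underline\delta_k$. Let $K$ be the set of unmarked iterations, and return $\bar x=|K|^{-1}\sum_{k\in K}x^k$.

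**Remark 3.1.** The minimum in Step 3 is attained because $X$ is weakly compact. The algorithm uses neither $G$ nor the operator norms, and $T$ enters only the output. Like the method of [4], it solves a least-squares problem in each iteration.

### 3.2. Convergence analysis

**Theorem 3.1.** *Under* (A1) *and* (A2), *for every $T\ge1$ the output of Algorithm 3.1 satisfies*
$$R(\bar x)\le\frac{G^2}{\beta T}\Big(74\,\frac{N+1}{s}+8\log(N+1)\Big).$$

**Proof.** Put $n=N+1$ and $\Lambda=G/\beta$, and fix $u^*\in X\cap\Omega$. If the $i$-th update of $j$ takes place in iteration $k$, write
$$d_{j,i}=\delta_{j,k}/\Lambda,\qquad v_{j,i}=\Lambda\lambda_{j,k},$$
and let $v_{j,0}=0$. Since $\varrho\le\Lambda$, Lemma 2.1 gives $d_{j,i}\le1/2$ and $v_{j,i}-v_{j,i-1}\ge(1+d_{j,i}v_{j,i})/2$. Hence
$$v_{j,i}\ge i/2,\qquad v_{j,i}\ge v_{j,i-1}\exp(d_{j,i}/2). \tag{3.2}$$
We proceed through three claims.

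**Claim 1.** *We have $\sum_{j,i}v_{j,i}^2d_{j,i}^2\le sT$.*

Let $E_k=\sum_j\lambda_{j,k}^2\|\mathcal F_j(x^{k+1}-u^*)\|^2$, so that $E_0=0$. Step 3 projects $(\lambda_{j,k}p_{j,k})_j$ onto the convex set $\{(\lambda_{j,k}\mathcal F_jx)_j\mid x\in X\}$, which contains the image of $u^*$. Using this fact and then (2.3) with $q=\mathcal F_ju^*$, we obtain
$$E_k\le\sum_j\lambda_{j,k}^2\|p_{j,k}-\mathcal F_ju^*\|^2\le E_{k-1}+\sum_{j\text{ updated}}(1-\lambda_{j,k}^2\delta_{j,k}^2).$$
There are at most $sT$ updates and $E_T\ge0$. Summation over $k$ proves the claim.

**Claim 2.** *For every $k\in K$,*
$$\overline\delta_k\le\frac{28\Lambda n\sqrt s}{T},\qquad \underline\delta_k\le\frac{28\Lambda n}{sT}.$$

Suppose that $U$ updates have $d_{j,i}\ge\theta>0$, and that $U_j$ of them belong to $j$. By Claim 1, (3.2) and convexity of the cube,
$$sT\ge\frac{\theta^2}4\sum_j\sum_{i=1}^{U_j}i^2\ge\frac{\theta^2}{12}\sum_jU_j^3\ge\frac{\theta^2U^3}{12n^2}. \tag{3.3}$$
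Let $k\in K$. At least $T/4$ iterations $k'$ satisfy $\overline\delta_{k'}\ge\overline\delta_k$. So if $\theta=\overline\delta_k/\Lambda$ is positive, then $U\ge T/4$. Similarly, if $\theta=\underline\delta_k/\Lambda$ is positive, then $U\ge sT/4$. Both estimates now follow from (3.3), because $12\cdot4^3<28^2$.

**Claim 3.** *For every $j$,*
$$\sum_{k\in K:\ j\in J_k}\delta_{j,k}\le\Lambda(9+4\log n).$$

Fix $j$ and omit it from the notation. Let $i_0=\lceil T/(28n\sqrt s)\rceil$. By Claim 2, the updates with $i<i_0$ that take place in $K$ have $\sum d_i\le1$. The update $i_0$, if it exists, has $d_{i_0}\le1/2$.

It remains to bound $S=\sum_{i>i_0}d_i$. Let $S_i=d_{i_0+1}+\dots+d_i$. By (3.2), $v_i\ge(i_0/2)\exp(S_i/2)$ for $i>i_0$. Therefore
$$i_0\big(\exp(S/2)-1\big)=\frac{i_0}2\int_0^S\exp(t/2)\,dt\le\sum_{i>i_0}v_id_i\le T\sqrt s .$$
The last step uses the Cauchy–Schwarz inequality, Claim 1 and the fact that $j$ is updated at most $T$ times. It follows that $\exp(S/2)\le1+28ns\le29n^2$. Since $3/2+2\log29<9$, the claim holds.

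To finish, observe that (3.1) and the choice of $J_k$ give $\delta_{j,k}\le2\underline\delta_k$ whenever $j\notin J_k$. Also $|K|\ge T/2$. By convexity of $h_j$ and Claims 2 and 3,
$$h_j(\mathcal F_j\bar x)\le\frac G{|K|}\sum_{k\in K}\delta_{j,k}\le\frac{G\Lambda}{T}\Big(18+8\log n+\frac{56n}s\Big).$$
Since $n/s\ge1$, the theorem follows. □

### 3.3. Optimality

We now fix $\beta$, $G$ and $D$, and add a normalization.

**(A3)** $X=\{x\mid\|x\|\le D\}$, $\|\mathcal F_j\|\le1$ for all $j$, and $0<\beta D\le G/2$.

**Definition 3.1.** An *$s$-ball method* is a deterministic procedure that knows $\beta,G,D,T$, the spaces and the operators. In iteration $k$ it chooses arbitrary points $x^k,w^k\in\mathcal H$. The balls (1.2) are built at $x^k$ and ranked by their distances from $\mathcal F_jw^k$, with ties going to the smaller index. The method receives the indices of the $s$ farthest balls, together with $h_j(\mathcal F_jx^k)$ and $\eta_j^k$ for these indices and for $j=0$. After $T$ iterations it returns a point $\bar x$. Its memory and computation are unrestricted.

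With this rule for ties, (1.3) is a 1-ball method and Algorithm 3.1 is an $s$-ball method. Let $\mathcal E(N,s,T)$ be the infimum, over all $s$-ball methods, of the supremum of $R(\bar x)$ over all problems satisfying (A1)–(A3).

**Theorem 3.2.** *Let $0<\beta D\le G/2$, $N\ge1$, $T\ge1$ and $1\le s\le N+1$. Put*
$$\Phi=\min\Big\{\frac{G^2}{\beta T}\Big(\frac{N+1}s+\log(N+1)\Big),\ \frac{GD}{\sqrt T}\Big\}.$$
*Then $\Phi/20000\le\mathcal E(N,s,T)\le74\,\Phi$. The lower bound holds already for Euclidean spaces of sufficiently large dimension and coordinate projections $\mathcal F_j$.*

**Proof.** We prove the upper bound first, and then one lower bound for each of the terms $(N+1)/s$ and $\log(N+1)$.

**Claim 1.** *We have $\mathcal E\le74\,\Phi$.*

In view of Theorem 3.1, it suffices to attain $2GD/\sqrt T$. Start at $x^1=0$ and take $w^k=x^k$. Let $j=j_k$ be the farthest index. Stop if $\delta_{j,k}=0$, and otherwise put
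$$x^{k+1}=P_X\big(x^k-\delta_{j,k}\mathcal F_j^*\eta_j^k/\|\eta_j^k\|\big).$$
For $u^*\in X\cap\Omega$, the subgradient inequality and $\|\mathcal F_j\|\le1$ give $\|x^{k+1}-u^*\|^2\le\|x^k-u^*\|^2-\delta_{j,k}^2$. So the iterate with the smallest $\delta_{j_k,k}$ has $\delta_{j_k,k}\le D/\sqrt T$. By (3.1), its residual is at most $2GD/\sqrt T$.

For the next two claims, fix a method and put
$$\gamma=G/4,\qquad h_0(x)=\tfrac\beta2(\|x\|^2-D^2).$$
Each constructed $h_j$ has the form $\frac\beta2\|y\|^2+\gamma\max_l\psi_l(y)$, where the finitely many *pieces* $\psi_l$ are convex and 2-Lipschitz. Thus $h_j$ is $\beta$-strongly convex, and its subgradients on $\mathcal F_j(X)$ have norm at most $\beta D+2\gamma\le G$. The supplied subgradient is $\beta y+\gamma\xi$, where $\xi$ is a fixed choice of subgradient of the *first* piece attaining the maximum.

**Claim 2.** *We have $\displaystyle \mathcal E\ge\frac1{128}\min\Big\{\frac{G^2(N+1)}{\beta sT},\frac{GD}{\sqrt T}\Big\}$.*

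Put
$$r=\min\{T,\max\{1,\lfloor N/s\rfloor\}\},\qquad m=\lfloor T/r\rfloor+1,\qquad \kappa=\min\Big\{\frac{\gamma r}{4\beta T},\frac D{3\sqrt T}\Big\}.$$
Then $T<rm\le2T$. Split $\{1,\dots,N\}$ into $r$ groups of consecutive indices, each of size at least $s$ if $r>1$. Let $\mathcal H=(\mathbb R^{2T+m+1})^r$. For $j$ in group $i$, let $\mathcal F_jx=x_{[i]}$ be the $i$-th block of $x$, and let
$$h_j(y)=\frac\beta2\|y\|^2+\gamma\max_{1\le l\le m}\big(\kappa-\langle e_{i,l},y\rangle\big).$$
The orthonormal vectors $e_{i,1},\dots,e_{i,m}$ will be fixed, in this order, during the run.

Whatever these vectors are, the point with blocks $u^*_{[i]}=2\kappa\sum_le_{i,l}$ is a solution. Indeed, $\|u^*\|^2=4\kappa^2rm\le D^2$ and $h_j(\mathcal F_ju^*)=2\beta\kappa^2m-\gamma\kappa\le0$. The ball produced by piece $l$ has centre $\gamma e_{i,l}/\beta$ and squared radius $\gamma^2/\beta^2-2\gamma\kappa/\beta$.

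Every vector $e_{i,l}$ will be chosen orthogonal to the $i$-th blocks of all points $x^k,w^k$ submitted before it is fixed. Consequently, in iteration $k$ all function values and all distances to the balls can be computed without knowing the unfixed vectors. Members of a group have equal distances, so the selected outputs lie in one group. Fix the next vector of that group, if one remains. The first maximal piece of the group now involves a fixed vector, and the required answer is determined.

At most $T<rm$ vectors are fixed in this way. Choose the others orthogonal also to the corresponding blocks of $\bar x$. Then
$$R(\bar x)\ge\gamma\kappa=\min\Big\{\frac{G^2r}{64\beta T},\frac{GD}{12\sqrt T}\Big\}.$$
If $r=T$, the first term is at least $GD/32$. Otherwise $r\ge(N+1)/(2s)$. This proves the claim.

**Claim 3.** *If $N\ge36$, then $\displaystyle \mathcal E\ge\frac1{8704}\min\Big\{\frac{G^2\log(N+1)}{\beta T},\frac{GD}{\sqrt T}\Big\}$, even if the method receives the values and subgradients for all indices.*

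The idea is to hide one leaf of a tree. Outputs whose leaves are still candidates keep producing new cuts, and the adversary descends only one level every $m$ iterations. Put
$$L=\min\{\lfloor\log_{36}N\rfloor,\lfloor\sqrt T\rfloor\},\qquad m=\lfloor T/L\rfloor+1,\qquad \kappa=\min\Big\{\frac{\gamma L}{68\beta T},\frac D{67\sqrt T}\Big\}.$$
Then $T<Lm\le2T$ and $L\le m$. Take the tree of Definition 2.1 and identify $36^L$ of the outputs with its leaves. The other outputs repeat the constraint with index $0$. Write $j|i$ for the node of depth $i$ on the path of the leaf $j$.

A point of $\mathcal H$ has the form $x=(\tau,(z_a)_{a\in V})$, where $\tau\in\mathbb R^V$, $z_a\in\mathbb R^M$ and $M=(|V|+1)Lm$. Define
$$\mathcal F_jx=(\tau,z_{j|1},\dots,z_{j|L}).$$
Extend the run by setting $x^k=\bar x$ for $T<k\le Lm$, and write $\tau^k$ for the first component of $x^k$. Divide the iterations into phases $t=0,\dots,L-1$ of length $m$, and let $t(k)$ be the phase of iteration $k$.

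*Step 1: the functions.* Let $\omega_0$ be the root. At the end of phase $t$ we shall choose a child $\omega_{t+1}$ of $\omega_t$. A leaf is *alive* in iteration $k$ if it is a descendant of $\omega_{t(k)}$.

On receiving $x^k$, choose a unit vector $e_k\in\mathbb R^M$ orthogonal to $e_1,\dots,e_{k-1}$ and to all blocks $z_a$ of $x^1,\dots,x^k$. For each alive leaf $j$, let $a(j,k)$ maximize $\varphi_a(\tau^k)$ over the path of $j$. Among the maximizers, take the one nearest the root. Define
$$\psi_{j,k}(\mathcal F_jx)=\varphi_{a(j,k)}(\tau)-\sum_{i=t(k)+1}^L2^{(t(k)-i)/2}\langle e_k,z_{j|i}\rangle, \tag{3.4}$$
$$h_j(y)=\frac\beta2\|y\|^2+\gamma\max\{\psi_{j,k}(y)\mid j\text{ is alive in iteration }k\}.$$
Every leaf is alive in iteration 1. By Lemma 2.2(1), each piece is convex and $\sqrt3$-Lipschitz.

If $j$ is alive in iteration $k'>k$, then it is alive in iteration $k$, and
$$\psi_{j,k'}(\mathcal F_jx^k)=\varphi_{a(j,k')}(\tau^k)\le\varphi_{a(j,k)}(\tau^k)=\psi_{j,k}(\mathcal F_jx^k).$$
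Later pieces therefore change neither the value nor the first maximal piece at $\mathcal F_jx^k$. So all answers in iteration $k$ are determined by the pieces already defined.

*Step 2: the descent.* Say that iteration $k$ *reaches* a node $b$ in either of two situations:

- $b=\omega_{t(k)}$;
- $b$ is a descendant of $\omega_{t(k)}$, and all nodes after $\omega_{t(k)}$ on the way down to $b$, including $b$, are heavy for $\tau^k$.

Put
$$W_t=\sum_{k\text{ reaches }\omega_t}2^{t-t(k)}.$$
Only iterations with $t(k)\le t$ contribute, and phase $t$ contributes exactly $m$. At the end of phase $t$, give each child $c$ of $\omega_t$ the load $\sum 2^{t+1-t(k)}$, where the sum is over the iterations so far that reach $c$. By Lemma 2.2(3), the 36 loads add up to at most $18W_t$. Choose $\omega_{t+1}$ with load at most $W_t/2$. Then $W_0=m$ and $W_{t+1}\le W_t/2+m$, so
$$W_t\le2m,\qquad t=0,\dots,L-1. \tag{3.5}$$

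*Step 3: a solution.* Let $\tau^*$ equal $2\kappa$ at $\omega_1,\dots,\omega_L$ and $0$ elsewhere. For $0\le t<L$ and each child $c\ne\omega_{t+1}$ of $\omega_t$, put
$$z_c^*=4\kappa\sum_{k\text{ reaches }\omega_t}2^{(t+1-t(k))/2}e_k .$$
Let all other blocks vanish, and set $u^*=(\tau^*,(z_a^*))$. By (3.5), $\|z_c^*\|^2=32\kappa^2W_t\le64m\kappa^2$. Hence
$$\|u^*\|^2\le(4L+35\cdot64Lm)\kappa^2\le4488\,T\kappa^2\le D^2.$$
The path of a leaf contains at most one node with a nonzero block, so $\|\mathcal F_ju^*\|^2\le(4L+64m)\kappa^2\le68m\kappa^2$.

We show that $\psi_{j,k}(\mathcal F_ju^*)\le-\kappa$ whenever $j$ is alive in iteration $k$. For $j=\omega_L$, this is Lemma 2.2(4). Otherwise, let $\omega_t$ be the deepest common ancestor of $j$ and $\omega_L$. Then $t(k)\le t$, and only the term $i=t+1$ of the sum in (3.4) can be nonzero.

**Case 1** ($k$ reaches $\omega_t$). The sum equals $4\kappa$, while $\varphi_{a(j,k)}(\tau^*)\le3\kappa$.

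**Case 2** ($k$ does not reach $\omega_t$). The sum vanishes, and one of $\omega_{t(k)+1},\dots,\omega_t$ is light for $\tau^k$. By Lemma 2.2(2) and the rule for maximizers, $a(j,k)$ is that node or an ancestor of it. Hence $\varphi_{a(j,k)}(\tau^*)=-\kappa$.

In both cases the piece is at most $-\kappa$. Since $m\le2T/L$, we conclude that $h_j(\mathcal F_ju^*)\le34\beta m\kappa^2-\gamma\kappa\le0$. Thus (A1)–(A3) hold.

*Step 4: the residual.* Take $k=Lm$, so that $x^k=\bar x$. By Lemma 2.2(3), some child $j$ of $\omega_{L-1}$ is light for $\tau^k$. This leaf is alive, and $\psi_{j,k}(\mathcal F_j\bar x)\ge\varphi_j(\tau^k)\ge\kappa$. Therefore
$$R(\bar x)\ge\gamma\kappa=\min\Big\{\frac{G^2L}{1088\beta T},\frac{GD}{268\sqrt T}\Big\}.$$
If $L=\lfloor\sqrt T\rfloor$, then $L\ge\sqrt T/2$, and the first term is at least $GD/(1088\sqrt T)$. Otherwise $N+1\le36^{L+1}\le36^{2L}$, so $\log(N+1)\le8L$. This proves Claim 3.

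For $N<36$, the bound of Claim 3 follows from Claim 2, because $\log(N+1)\le4\le4(N+1)/s$. The larger of the two lower bounds is at least $\Phi/17408$, and the proof is complete. □

**Remark 3.2.** The term $N/s$ is not caused by the repeated constraints or by the ranking rule. In Claim 2, use $r=\min\{N,sT\}$ blocks with one output each, and replace $T$ by $sT$ in $m$ and $\kappa$. Any remaining outputs repeat the constraint with index $0$. At most $sT$ vectors are then fixed during the run. This gives the lower bound
$$\frac1{64}\min\Big\{\frac{G^2N}{\beta sT},\frac{GD}{\sqrt{sT}}\Big\}$$
for deterministic methods that see all values and distances and then select $s$ subgradients by any rule.

## 4. Corollaries

Solving the bounds of Theorem 3.2 for $T$ gives the table in the introduction.

**Corollary 4.1.** *Let $0<\beta D\le G/2$ and $0<\varepsilon\le GD$. The least number of iterations with which an $s$-ball method can guarantee $R(\bar x)\le\varepsilon$ under* (A1)–(A3) *is, up to absolute constants,*
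$$\min\Big\{\frac{G^2}{\beta\varepsilon}\Big(\frac{N+1}s+\log(N+1)\Big),\ \frac{G^2D^2}{\varepsilon^2}\Big\}.$$
*In particular, consider scheme (1.3) with ties going to the smaller index. For any choice of its parameters, contraction and initial points, its worst-case number of iterations is at least a constant multiple of $\min\{NG^2/(\beta\varepsilon),G^2D^2/\varepsilon^2\}$.*

The logarithmic bound does not depend on feasibility. Put $\phi(x)=\max_{0\le j\le N}h_j(\mathcal F_jx)$ and $\phi^*=\min_X\phi$. A *round* evaluates all $h_j$ and their subgradients at the images of one point.

**Corollary 4.2.** *Assume* (A1) *and* (A2), *except that the nonempty set $X$ need not meet $\Omega$. Suppose that $G$ is known, and put $\Gamma=(74+8\log(N+1))G^2/\beta$. Then a point $x\in X$ with $\phi(x)\le\phi^*+\varepsilon$ can be found in at most $1+12\Gamma/\varepsilon$ rounds.*

*Under* (A3), *for $\varepsilon\le GD$ and unrestricted dimension, every deterministic method needs at least a constant multiple of $\min\{G^2\log(N+1)/(\beta\varepsilon),G^2D^2/\varepsilon^2\}$ rounds in the worst case.*

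**Proof.** We maintain an interval $[A,A+\Delta]$ containing $\phi^*$, and a point of $X$ with value at most $A+\Delta$. By (2.1), we may start from any $x^1\in X$ with $\Delta=G^2/(2\beta)$ and $A=\phi(x^1)-\Delta$.

Run Algorithm 3.1 on the functions $h_j-A-\Delta/3$, with $s=N+1$ and $T=\lceil3\Gamma/\Delta\rceil$. If an empty ball occurs, or if $\phi(\bar x)>A+2\Delta/3$, then Theorem 3.1 shows that $\phi^*>A+\Delta/3$. In that case, remove the lower third of the interval. Otherwise keep $\bar x$ and remove the upper third.

A stage takes at most $T+1\le4\Gamma/\Delta$ rounds. The stages with $\Delta>\varepsilon$ therefore take at most $12\Gamma/\varepsilon$ rounds in total. The lower bound follows from Theorem 3.2 with $s=N+1$, since the problems constructed there have $\phi^*\le0$. □

## 5. An example

The following class of problems, modelled on the elastic net example of [15], has an inexpensive least-squares step.

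**Example 5.1.** Let $X=\mathcal C$ be the ball of radius $D$ about the origin in $\mathbb R^d$. Let $\mathcal F_j$ restrict a vector to a set $I_j$ of coordinates, with $I_0=\{1,\dots,d\}$. The sets $I_j$ may overlap. For $0<\theta<1$, put $h_0(x)=\theta(\|x\|^2-D^2)$ and
$$h_j(y)=(1-\theta)\|y-b_j\|_1+\theta\|y-b_j\|^2-t_j,\qquad j\ge1.$$
If the problem is consistent, then Theorem 3.1 applies with
$$\beta=2\theta,\qquad G=\max_{j\ge1}\big\{(1-\theta)\sqrt{|I_j|}+2\theta(D+\|b_j\|)\big\}.$$
Step 3 is solved by
$$x_i^{k+1}=\frac{\sum_{j:\,i\in I_j}\lambda_{j,k}^2(p_{j,k})_i}{\nu+\sum_{j:\,i\in I_j}\lambda_{j,k}^2},$$
where $0/0=0$ and $\nu\ge0$ is the least number for which $\|x^{k+1}\|\le D$. Apart from one scalar equation, this costs $O(\sum_j|I_j|)$ operations, the same order as constructing the balls.

The operators in the proof of Theorem 3.2 are of this type. So the gap between one ball and all balls persists when Step 3 is cheap.

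## 6. Conclusion

Under (A1)–(A3), we have determined the worst-case residual of deterministic ball-relaxed methods, up to absolute constants, for every number of outputs, retained balls and iterations. Discarding all but the farthest ball can cost a factor of order $N/\log N$, and keeping about $N/\log N$ balls avoids this loss.

The results concern the residual. They do not assert strong convergence of the iterates of Algorithm 3.1, and they do not count applications of the operators. We also leave open whether the factor $\log N$ remains necessary for randomized methods, or for methods that build the different balls at unrelated points.
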